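# Spectrum Discovery without Location Information: Optimal Error from a Constant Number of Sensed Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a cloud that predicts the states of $N$ channels at $M=\Theta(N)$ uniformly placed smartphones, each of which senses $K$ random channels on average. Lin, Zhang and Ying gave the sufficient condition $K=\omega(\log N)$ when locations are known, against $K=\omega(\sqrt{N\log N})$ when they are not. We show that locations are unnecessary if the channels are independent and two phones at distance $d$ have different states with probability $\Theta(d^\alpha)$, where $0<\alpha\le1$. Their correlation function has $\alpha=1$. Let $\kappa=K(1-P_f-P_m)^2$, where $P_f$ and $P_m$ are the known sensing error probabilities. A polynomial-time method that uses no locations predicts every entry with error probability $O((\log\kappa/\kappa)^{\alpha/2})$, for all $\kappa\ge3$ and uniformly in $N$. When $P_f$ and $P_m$ are bounded away from zero, this rate is minimax optimal, including the logarithm, even among methods that know all locations. Once $\kappa\ge C\log N$, the method simultaneously recovers, with high probability, all entries that agree with nearly all nearby phones. We also show that pairwise correlation alone cannot guarantee exact recovery of the whole matrix.

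## I. INTRODUCTION

Dynamic spectrum sharing requires knowing which channels are idle at which places. Smartphones can supply this information at scale, but each one senses few channels and does so unreliably. Lin, Zhang and Ying [1] formulated the fusion of their reports as the recovery of a phone-by-channel matrix.

The main conclusion of [1] is that GPS information lowers the sensing load from $\omega(\sqrt{N\log N})$ to $\omega(\log N)$ channels per phone. Below $\sqrt N$, two phones rarely sense a common channel, so their similarity cannot be measured directly. Spectral methods [2] and iterative collaborative filtering [3] do work below $\sqrt N$. However, the spectral bound gives an average error of order $K^{-1/3}$ in this setting, and the guarantees of [3] concern matrices of constant rank.

We determine the best possible error rate and attain it without locations. The method compares *groups* of phones, which share many sensed channels even when individual phones share none. It halves the group size repeatedly until it reaches the neighborhood size that a location-aided method would use.

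Our contributions, all for the model of Section II, are as follows.

- *Constant sensing load without locations*: Every entry is predicted with error probability $O((\log\kappa/\kappa)^{\alpha/2})$ in polynomial time. For $\alpha=1$, this raises the spectral exponent from $1/3$ to $1/2$. Any fixed target accuracy is reached with $K$ independent of $N$.
- *Simultaneous recovery*: If $\kappa\ge C\log N$, all locally stable entries are correct with high probability. Under the independence premise used in [1], entire rows are correct. This replaces $\omega(\log N)$ by $C\log N$ and removes the need for GPS.
- *Limits of recovery*: For sensing error probabilities bounded away from zero, no method has a better worst-case rate, even with exact locations. We also show that the full-matrix conclusion of [1] does not follow from pairwise correlation, which is why our guarantees take the above form.

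Section II gives the model, Section III the method and its guarantees, and Section IV the limits of recovery. Sections V and VI discuss related work and conclude. All proofs are in the Appendix.

## II. SYSTEM MODEL

The $M$ smartphones have independent uniform locations $x_1,\dots,x_M$ in the unit square, and $d_{uv}=|x_u-x_v|$. There are $N$ channels, with $N/\lambda\le M\le\lambda N$ for a constant $\lambda\ge1$. Logarithms are natural.

### A. Smartphone Sensing Model

We use the binomial model of [1]. Each phone senses each channel with probability $p=K/N\in(0,1]$. A busy channel is reported idle with probability $P_m$, and an idle channel is reported busy with probability $P_f$. Given the locations and channel states, these operations are independent across entries. The cloud knows $p$, $P_f$ and $P_m$. Put
$$\Delta=1-P_f-P_m>0,\qquad q=p\Delta^2,\qquad \kappa=Nq=K\Delta^2 .$$

### B. Matrix Representation

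The state $R_{un}$ is $1$ if channel $n$ is busy at phone $u$, and $-1$ otherwise. The report is $E_{un}\in\{-1,0,1\}$, where $0$ means unsensed. The prediction is $\hat R_{un}$. The debiased report
$$Z_{un}=\mathbf 1(E_{un}\ne0)\,\frac{E_{un}-P_f+P_m}{p\Delta}$$
has conditional mean $R_{un}$.

For a set $T$ of channels and $v\ne w$, define the Hamming distance and its unbiased estimate by
$$H_T(v,w)=\frac1{|T|}\sum_{n\in T}\frac{1-R_{vn}R_{wn}}2,\qquad \hat H_T(v,w)=\frac1{|T|}\sum_{n\in T}\frac{1-Z_{vn}Z_{wn}}2 .$$
Both are zero for $v=w$. A set used as an argument denotes an average. For example, $H_T(v,A)=|A|^{-1}\sum_{w\in A}H_T(v,w)$.

### C. Spatial Correlation Model

Given the locations, the columns of $R$ are independent. Their laws may differ and are unknown to the cloud. Fix $0<a\le b$ and $0<\alpha\le1$. Phone $u$, or its row, is *regular* if
$$a\,d_{uv}^{\alpha}\le P(R_{un}\ne R_{vn}\mid x_1,\dots,x_M)\le b\,d_{uv}^{\alpha}\quad\text{for all }v,n. \tag{1}$$
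Dependence within a column is otherwise arbitrary.

In [1], the agreement probability at distance $d$ is
$$f(d)=\max\{2^{-d/d_0},1/2\},$$
with $d_0<1$ in our units. By concavity,
$$\min(d,1)/2\le 1-f(d)\le d/d_0. \tag{2}$$
Hence (1) holds with $\alpha=1$, $a=1/3$ and $b=1/d_0$. The case $\alpha=1/2$ covers the sign of a Gaussian field with exponential covariance, a standard model of shadowing [4].

We use two further notions.

- Entry $(u,n)$ is *$(r,\gamma)$-stable* if at most a fraction $\gamma$ of the phones within distance $r$ of $u$ differ from $u$ on channel $n$.
- Row $u$ has *independent disagreements* if, for each $n$, the events $\{R_{vn}\ne R_{un}\}$, $v\ne u$, are independent given the locations. This formalizes the treatment of neighbors' reports as independent in the proof sketches of [1]. It is compatible with the exact formula $f$ for all pairs containing a given $u$. We assume it only in Proposition 1(c).

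## III. LOCATION-FREE SPECTRUM DISCOVERY VIA SMARTPHONE DATA FUSION

### A. Multiscale Data Fusion Method

For a square matrix $X$, let
$$\|X\|_{\infty\to1}=\max_{y_v,z_w\in[-1,1]}\sum_{v,w}X_{vw}y_vz_w,\qquad \|X\|_G=\max\sum_{v,w}X_{vw}\langle\xi_v,\zeta_w\rangle,$$
where the second maximum is over unit vectors of any dimension. Grothendieck's inequality [5, Theorem 3.5.1] gives
$$\|X\|_{\infty\to1}\le\|X\|_G\le2\|X\|_{\infty\to1}. \tag{3}$$

The method has a confidence parameter $t$ and two constants $\Lambda,C_0$, which are specified in the Appendix. Set
$$m_0=\lceil C_0t/q\rceil,\qquad m_j=2^jm_0,\qquad N_j=\lfloor2^{-j}N/16\rfloor .$$
Let $J$ be the largest $j\ge0$ with $\Lambda m_j\le M$. If there is none, the output is arbitrary.

Divide the channels into two halves. To predict one half, take disjoint batches $T_j^1,T_j^2,T_j^3$ of size $N_j$, for $0\le j\le J$, from the other half. Then do the following for each phone $u$, breaking ties by a fixed rule.

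- *For* $j=J,J-1,\dots,0$:
  - (i) *Pool Selection*: Let $S_J$ contain all phones. For $j<J$, let $S_j$ contain the $\Lambda m_j$ phones $v$ with the smallest $\hat H_{T_j^1}(v,A_{j+1})$.
  - (ii) *Metric Fitting*: Among pseudometrics $F$ on $S_j$ with values in $[0,1]$, find one that minimizes $\|F-\hat H_{T_j^2}\|_G$ to within $1/M$. Here the matrices are restricted to $S_j$.
  - (iii) *Neighbor Selection*: Draw $\lceil qm_0\rceil$ independent uniform seeds from $S_j$. For each seed $w$, let $A^w$ contain the $m_j$ phones of $S_j$ nearest to $w$ under $F$. Let $A_j$ be the candidate $A^w$ with the smallest $\hat H_{T_j^3}(u,A^w)$.
- *Information Fusion*: For each channel $n$ in the half being predicted, set $\hat R_{un}=\operatorname{sign}\big(\sum_{v\in A_0}Z_{vn}\big)$.

Finally, exchange the two halves and repeat.

The pseudometric constraints are linear, and the dual formulation of $\|\cdot\|_G$ makes step (ii) a semidefinite program. Each phone requires $O(\log M)$ such programs, so the method runs in polynomial time.

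**Proposition 1.** *There are positive constants $\Lambda,C_0,C,\gamma$, depending only on $a,b,\alpha,\lambda$, for which the following hold whenever $\kappa\ge3$.*

*(a) With $t=\log\kappa$, every regular phone $u$ and every channel $n$ satisfy*
$$P(\hat R_{un}\ne R_{un})\le C\Big(\frac{\log\kappa}{\kappa}\Big)^{\alpha/2}.$$

*(b) Let $0<\delta<1$ and $t=\log(2MN/\delta)$, and suppose that $\kappa\ge Ct$. There is a deterministic radius $r\le C\sqrt{t/\kappa}$ such that, with probability at least $1-\delta$, all $(r,\gamma)$-stable entries of all regular rows are predicted correctly. Each entry of a regular row is unstable with probability at most $C(t/\kappa)^{\alpha/2}$.*

*(c) Under the conditions of (b), with probability at least $1-\delta$, every regular row with independent disagreements is recovered exactly.*

Individual values $\hat H_T(v,w)$ are mostly uninformative, but their averages over large subsets of a pool are accurate. Step (ii) preserves these averages and imposes the triangle inequality. Together, the two properties force the fitted neighbors of a typical seed near $u$ to be close to $u$ on average. Step (i) keeps the pool within a constant factor of the desired group size, so the loss at each level is a constant. These losses do not accumulate across levels.

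### B. Performance Comparison

Proposition 2 of [1] requires
$$K[2\epsilon\Delta-|P_m-P_f|]^2=\omega(\log N),\qquad \epsilon\le1/2.$$
When the bracket is positive, it is at most $\Delta$. That condition therefore implies the condition in parts (b) and (c), for fixed $\delta$ and large $N$. Our condition also has no penalty for $P_f\ne P_m$.

In [1], an entry counts as discovered if its error probability is at most a threshold $P_t$. For $\alpha=1$ and $P_t\le1/2$, part (a) discovers every entry of every regular row with
$$K=O\big(\Delta^{-2}P_t^{-2}\log(1/P_t)\big).$$

For fixed $\Delta$, the singular value thresholding bound of [2] has the form $\ell/K$ plus the mean squared residual of a rank-$\ell$ approximation. Averaging over $\ell$ spatial cells gives a residual of $O(\ell^{-\alpha/2})$ here, and hence the rate $K^{-\alpha/(\alpha+2)}$. Part (a) has a larger exponent for every $\alpha$ and applies to each entry. It uses both sides of (1), whereas the spectral calculation uses only the upper bound.

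TABLE I. COMPARISON FOR $\alpha=1$ AND FIXED SENSING ACCURACY

| Method | Locations | Load $K$ | Guarantee |
|---|---|---|---|
| Similarity filtering [1] | No | $\omega(\sqrt{N\log N})$ | Exact, treating reports as independent |
| Location-aided fusion [1] | Yes | $\omega(\log N)$ | Exact, treating reports as independent |
| Spectral bound as in [2] | No | $\Omega(\log N)$ | Average error $O(K^{-1/3})$ |
| Proposition 1(a) | No | $\ge C$ | Error $O(\sqrt{\log K/K})$ per entry |
| Proposition 1(b), (c) | No | $\ge C\log N$ | Exact on stable entries, and on rows with independent disagreements |

## IV. LIMITS OF MATRIX RECOVERY

In this section, a *field law* draws the channels as i.i.d. random $\pm1$ fields on the square. The fields are independent of the phone locations, and both states are equally likely at each point. The lower bounds allow the predictor to know the law and all locations.

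### A. Partial Matrix Recovery

**Proposition 2.** *Suppose that $a\le1/8$, $b\ge1/2$ and $\min(P_f,P_m)\ge\pi_0>0$. Put $\bar\kappa=\max(\kappa,3)$. There is a field law, depending on $\kappa$, under which all phones are regular and every predictor satisfies*
$$P(\hat R_{un}\ne R_{un})\ge c\Big(\frac{\log\bar\kappa}{\bar\kappa}\Big)^{\alpha/2}\quad\text{for all }u,n.$$
*Here $c>0$ depends only on $\alpha,\lambda,\pi_0$. For $\alpha=1$, the agreement probability of this law is at least $f(d)$ at every distance $d$.*

Under these assumptions and for $\kappa\ge3$, the minimax error over laws satisfying (1) is therefore $\Theta((\log\kappa/\kappa)^{\alpha/2})$, with or without locations. GPS information can improve it by at most a constant factor.

### B. Full Matrix Recovery

Proposition 1 does not assert that all $MN$ entries are correct under pairwise assumptions alone. The next result shows why such an assertion cannot be retained from [1].

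**Proposition 3.**

*(a) Fix $0<d_0<1$. Almost surely, for all sufficiently large $M$, no random vector in $\{\pm1\}^M$ has agreement probability exactly $f(d_{uv})$ for all pairs $u,v$.*

*(b) There is a fixed field law, with agreement probability at least $f(d)$ at every distance, under which every predictor satisfies*
$$P(\hat R=R)\le e^{-M/72}+e^{-(N-K\Delta)/128}.$$
*Under this law, all phones are regular with $\alpha=1$, $a=1/4$ and $b=1/2$.*

By (a), the exact formula of [1] must be relaxed if it is to apply to all pairs. By (b), under the natural relaxations, full recovery can be impossible whenever $N-K\Delta\to\infty$. This includes every $K=o(N)$.

### C. Tradeoff between Sensing Accuracy and Sensing Load

Consider the energy detector model of [1] with a budget of $C_u$ samples. Fix a threshold strictly between the idle and busy mean energies. Then
$$P_f=Q\big(g_1\sqrt{C_u/K}\big),\qquad P_m=Q\big(g_2\sqrt{C_u/K}\big),$$
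where $Q$ is the Gaussian tail and $g_1,g_2>0$ do not depend on $K$.

The function $\phi(z)=1/2-Q(z)$ is concave on $[0,\infty)$, vanishes at zero, and is $\Theta(\min(z,1))$. Consequently,
$$\sqrt\kappa=\sqrt K\sum_{i=1}^2\phi\big(g_i\sqrt{C_u/K}\big)$$
is nondecreasing in $K$, and $\kappa=\Theta(\min\{K,(g_1+g_2)^2C_u\})$. The guarantee in Proposition 1(a) thus improves and then saturates as $K$ grows. It does not show the deterioration reported for the fusion rule of [1].

## V. RELATED WORK

*Cooperative spectrum sensing*: The formulation and the neighbor vote come from [1]. Vaze and Murthy [6] study the limits of whitespace identification by randomly placed sensors. Teganya et al. [7] construct spectrum maps from radio signal features in place of coordinates, whereas we use only the binary reports. With known coordinates, rates of the form $\sqrt{\log\kappa/\kappa}$ are familiar from planar level set estimation [8]. The main point here is that the rate can be attained efficiently without coordinates.

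*Collaborative filtering*: Singular value thresholding was analyzed by Chatterjee [9] and Xu [2]. Direct nearest-neighbor analyses such as [10] need $K\gg\sqrt N$. Borgs et al. [3] reach $K=\log^{1+\epsilon}N$ for constant rank. Yu [11] matches an oracle that knows the row covariates in certain regimes, using observed column covariates and smoothness in both variables. Our columns have no covariates. Zhang et al. [12] estimate a low-rank second-moment matrix from a constant number of entries per row when rows greatly outnumber columns. Bresler, Shah and Voloch [13] use a doubling condition on a Hamming metric for online recommendation.

*Neighbor search and distance denoising*: Huang, Jiradilok and Mossel [14] denoise pairwise measurements in metric measure spaces, using averages over coarse clusters as probes. This is closely related to our step (i). The coarse-to-fine organization follows the idea of Karger and Ruhl [15], who have access to exact distances. The use of (3) to handle bounded-degree data follows Guédon and Vershynin [16]. Projection onto metrics is the metric nearness problem of [17]. Our contribution is the local fitting and selection argument, which combines these ideas without losing a factor in the rate. Proposition 3(a) is an instance of a classical obstruction for radial covariance functions; see [18].

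## VI. CONCLUSION

For independent channels satisfying (1) and $M=\Theta(N)$, a constant sensing load gives any fixed per-entry accuracy without location information. The resulting rate is minimax optimal when the sensing error probabilities are bounded away from zero. A logarithmic load recovers all stable entries simultaneously. Our constants are large and have not been optimized, and we have not addressed the regime $M\gg N$.

## VII. APPENDIX

### A. Proof of Proposition 1

The proof has three parts: concentration of the distance estimates, an induction over the levels, and the final vote.

We use the following standard inequalities for a sum $\Sigma$ of $n$ independent variables $X_i$; see [5, Chapter 2] and [19, Theorem 2.10]. Here $\psi_2$ and $\psi_1$ denote the sub-Gaussian and subexponential norms. The probability $P(|\Sigma-\mathbb E\Sigma|\ge nz)$ is at most

- $2\exp(-nz^2/(2V+2Bz))$, if $\mathbb E|X_i|^h\le h!\,VB^{h-2}/2$ for all integers $h\ge2$;
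- $2\exp(-cnz^2/B^2)$, if $\|X_i\|_{\psi_2}\le B$;
- $2\exp(-cn\min\{z^2/B^2,z/B\})$, if $\|X_i\|_{\psi_1}\le B$.

We also use $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$, which requires no independence.

Condition on the locations and $R$, and put $W_{vn}=Z_{vn}-R_{vn}$. Then
$$|Z_{vn}|\le\frac2{p\Delta}\le\frac2q,\qquad \mathbb EZ_{vn}^2\le\frac4q,\qquad |W_{vn}|\le\frac3{p\Delta}=\frac{3\Delta}q .$$
For any $k$ phones and fixed weights $|y_v|\le1$, Bernstein's inequality therefore gives
$$P\Big(\Big|\frac1k\sum_vy_vW_{vn}\Big|\ge\theta\Big)\le2\exp\Big(-\frac{kq\theta^2}{8+2\Delta\theta}\Big). \tag{4}$$

**Lemma 1.** *There are absolute constants $c,C'>0$ with the following property. Condition on the locations and $R$. Fix a set $T$ of channels, a set $S$ of $k\ge1/q$ phones, and $0<\eta\le1$.*

*(a) For every phone $v$,*
$$P\big(|\hat H_T(v,S)-H_T(v,S)|>\eta\big)\le2e^{-c|T|q\eta^2}.$$

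*(b) If $|T|q\eta^2\ge C'$, the restrictions to $S$ satisfy*
$$P\big(\|\hat H_T-H_T\|_{\infty\to1}>\eta k^2\big)\le e^{-c|T|q\eta^2}+C'\eta^{-1}e^{-ckq}.$$

*Proof.* Absolute constants may change from line to line.

(a) Let $Y_n=k^{-1}\sum_{w\in S\setminus\{v\}}Z_{wn}$. This variable is independent of $Z_{vn}$, and $|\mathbb EY_n|\le1$. By (4) and $kq\ge1$, we have $\mathbb E|Y_n|^h\le (C')^hh!$. Hence, for $h\ge2$,
$$\mathbb E|Z_{vn}Y_n|^h\le(4/q)(2/q)^{h-2}(C')^hh!.$$
The moment condition above thus holds with $V,B=O(1/q)$. The estimation error is $-1/2$ times the centered average of $Z_{vn}Y_n$ over $n\in T$, which proves (a).

(b) For $y,z\in\{\pm1\}^S$, define the centered variables
$$X_n=k^{-2}\sum_{v\ne w}y_vz_w(Z_{vn}Z_{wn}-R_{vn}R_{wn}).$$
It suffices to show that $\big||T|^{-1}\sum_{n\in T}X_n\big|\le2\eta$ for all $y,z$.

*Channels with many reports.* Let $\nu_n\sim\mathrm{Bin}(k,p)$ count the phones of $S$ that sensed $n$, and let $I_n=\mathbf 1(\nu_n\le2kp)$. For all $y,z$,
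$$|X_n|\le U_n:=1+\Big(\frac{2\nu_n}{kp\Delta}\Big)^2.$$
We have $P(I_n=0)\le e^{-kp/3}$, $\mathbb E\nu_n^4\le15(kp)^4$ and $\Delta^{-2}\le kp$. By the Cauchy–Schwarz inequality,
$$\beta:=\mathbb E[U_n(1-I_n)]\le C'kp\,e^{-kp/6}\le C'e^{-kq/12}.$$
If $\beta>\eta/2$, the claimed bound is trivial. Otherwise $|\mathbb E[X_nI_n]|\le\eta/2$. Moreover, by Markov's inequality, the average of $U_n(1-I_n)$ over $T$ is at most $\eta/2$ except with probability $2\beta/\eta$. This exceptional event does not depend on $y,z$.

*The remaining channels.* Write $W_y=k^{-1}\sum_vy_vW_{vn}$ for any $y\in[-1,1]^S$. If $I_n=1$, then $|W_y|\le5/\Delta$. For $\theta\le5/\Delta$, the right side of (4) is at most $2e^{-kq\theta^2/18}$. Therefore
$$\|W_yI_n\|_{\psi_2}\le C'/\sqrt{kq}.$$
Substituting $Z=R+W$ gives $X_n=L_n+D_n$, where
$$L_n=\frac1k\sum_v\ell_vW_{vn},\qquad D_n=W_yW_z-\frac1{k^2}\sum_vy_vz_vW_{vn}^2,$$
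and the coefficients $\ell_v=k^{-1}\sum_{w\ne v}(y_vz_w+y_wz_v)R_{wn}$ satisfy $|\ell_v|\le2$. If $I_n=1$, then
$$k^{-2}\sum_vW_{vn}^2\le\frac{18}{kq}+\frac1k\le\frac{19}{kq}.$$
Thus $\|L_nI_n\|_{\psi_2}\le C'/\sqrt{kq}$ and $\|D_nI_n\|_{\psi_1}\le C'/(kq)$.

Since $kq\ge1$ and $\eta\le1$, the centered average of $X_nI_n$ exceeds $\eta$ in absolute value with probability at most $4e^{-ck|T|q\eta^2}$. The assumption $|T|q\eta^2\ge C'$ absorbs a union bound over the $4^k$ pairs $y,z$. The three contributions sum to at most $\eta/2+\eta/2+\eta=2\eta$. ∎

*Constants and scales.* By weakening (1), we may assume that $a\le1\le b$. Set
$$C_1=272(b/a)^2,\qquad\Gamma=32bC_1/a,\qquad\Lambda=\lceil53\Gamma^{2/\alpha}\rceil,\qquad\gamma=1/(8\Lambda).$$
The constant $C_0\ge16\lambda$ is chosen below, and $C$ is chosen after it.

Assume that $t\ge\log\kappa$ and $\Lambda m_0\le M$. Define
$$\sigma=qm_0,\qquad r_j=\sqrt{8m_j/M},\qquad s_j=r_j^\alpha .$$
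Then $r_j\le s_j\le1$. Since $3\le\kappa\le N$ and $(\log x)/x$ decreases for $x\ge3$,
$$\sigma\ge C_0t,\qquad m_0\ge\max\{\sigma,C_0\log N\},\qquad M/m_0\le\kappa\le e^t. \tag{5}$$
In particular, $J\le2t$ and $s_j^{-1}\le e^t$. Also $2^{-j}N\ge m_0/\lambda\ge16$, so $N_j\ge2^{-j}N/32$ and
$$N_js_j^2\ge\frac{m_0}{4\lambda},\qquad N_jqs_j^2\ge\frac{\sigma}{4\lambda}. \tag{6}$$
The batches use at most $3N/8$ channels, so they fit in either half.

Call an event *rare* if its probability is at most $C'e^{t-c'\sigma}$, where $c',C'>0$ depend on $a,b,\alpha,\lambda$ but not on $C_0$. By (5), a union of $O(J+1)$ rare events has probability at most $e^{-t}$ once $C_0$ is large enough.

Fix a regular phone $u$. Let $\rho(v)=d_{uv}^\alpha$, and let $\rho(A)$ be its average over a set $A$.

**Lemma 2.** *Outside $O(J+1)$ rare events, the following hold for all $0\le j\le J$.*

1. *At least $2m_j$ phones have $\rho(v)\le s_j$, and at most $(\Lambda-1)m_j$ phones have $\rho(v)\le\Gamma s_j$.*
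2. *For each batch $T$ of level $j$ and every phone $v$,*
$$\tfrac a2\rho(v)-s_j\le H_T(u,v)\le2b\rho(v)+s_j. \tag{7}$$

*Proof.* Shrinking the square about $x_u$ by the factor $r_j/\sqrt2$ shows that the part of the square within distance $r_j$ of $x_u$ has area at least $r_j^2/2$. The first count therefore stochastically dominates a binomial variable with mean $4m_j$. The second count is one plus a binomial variable with mean at most $8\pi\Gamma^{2/\alpha}m_j$. Chernoff bounds give part 1 with failure probability $2e^{-cm_j}$ at each level.

For a sum $X$ of independent Bernoulli variables with mean $\mu$, Markov's inequality applied to $e^{X}$ and $e^{-X}$ gives
$$P(X\ge2\mu+x)\le e^{-x},\qquad P(X\le\mu/2-x)\le e^{-x}. \tag{8}$$
Given the locations, apply (8) to $X=N_jH_T(u,v)$ with $x=N_js_j\ge m_0/(4\lambda)$. By (1), part 2 fails at a given level with probability at most $6Me^{-m_0/(4\lambda)}$. By (5), this is at most $6\lambda e^{-\sigma/(8\lambda)}$. ∎

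**Lemma 3.** *For sufficiently large $C_0$, outside $O(J+1)$ rare events, $\rho(A_j)\le C_1s_j$ for all $0\le j\le J$.*

*Proof.* Condition on locations and $R$ satisfying the conclusions of Lemma 2. Each step uses a fresh batch, so the sets to which we apply Lemma 1 are independent of that batch's reports.

We argue by downward induction on $j$. Write $m=m_j$ and $s=s_j$. Call $v$ *near* if $\rho(v)\le s$, and *far* if $\rho(v)>\Gamma s$. By (7), a near phone has $H_T(u,v)\le3bs$ in every batch $T$ of this level.

*Step (i): the pool contains $m$ near phones.* For $j=J$, this follows from Lemma 2. For $j<J$, put $H=H_{T_j^1}$ and $A=A_{j+1}$. The induction hypothesis, $s_{j+1}\le2s$ and (7) give $H(u,A)\le5bC_1s$. By the triangle inequality,
$$H(v,A)\le8bC_1s\quad\text{for near }v,$$
$$H(v,A)>(a\Gamma/2-1-5bC_1)s\ge(8bC_1+2)s\quad\text{for far }v.$$

Call $v$ inaccurate if its score $\hat H_{T_j^1}(v,A)$ differs from $H(v,A)$ by more than $s$. By Lemma 1(a), (6) and Markov's inequality, there are at least $m$ inaccurate phones with probability at most $2(M/m)e^{-c'\sigma}$. This event is rare by (5).

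Outside this event, at least $m$ near phones have score at most $(8bC_1+1)s$. Every phone with such a score is either inaccurate or not far, so there are at most $\Lambda m$ of them. All of them therefore belong to $S_j$.

*Step (ii): many seeds give good candidates.* Fix a set $B\subseteq S_j$ of $m$ near phones. Now put $H=H_{T_j^2}$ and $\hat H=\hat H_{T_j^2}$. The pool size $k$ satisfies $\Lambda m\le k\le2\Lambda m$.

Apply Lemma 1(b) with $\eta=s/(20\Lambda^2)$. Its hypothesis follows from (6) when $C_0$ is large. Since $\eta^{-1}\le20\Lambda^2e^t$, outside a rare event we have $\|\hat H-H\|_{\infty\to1}\le sm^2/5$ on $S_j$.

The restriction of $H$ to $S_j$ is feasible for the fitting problem. Hence, by (3),
$$\|F-H\|_{\infty\to1}\le2\|\hat H-H\|_G+\frac1M\le\frac45sm^2+\frac1M\le sm^2,$$
where we used $s\ge1/M$ and $m\ge16$. Taking indicator vectors gives
$$|F(U,V)-H(U,V)|\le s\quad\text{for all }U,V\subseteq S_j\text{ of size }m. \tag{9}$$

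The triangle inequality through $u$ gives $H(B,B)\le6bs$, so $F(B,B)\le7bs$. At least half of the phones $w\in B$ therefore satisfy $F(w,B)\le14bs$. Call these phones good.

For a good $w$, the definition of $A^w$ gives $F(w,A^w)\le F(w,B)$. The triangle inequality for $F$ then gives $F(B,A^w)\le28bs$. By (9), $H(B,A^w)\le29bs$, and so $H(u,A^w)\le32bs$. Finally, (7) yields
$$\rho(A^w)\le66(b/a)s. \tag{10}$$
This bound does not involve $C_1$, which is why the losses do not accumulate.

*Step (iii): the selected candidate is close to $u$.* Each seed is good with probability at least $1/(4\Lambda)$. The event that no seed is good has probability at most $e^{-\sigma/(4\Lambda)}$, so it is rare. By Lemma 1(a), some candidate's score has error greater than $s$ with probability at most $2\lceil\sigma\rceil e^{-c'\sigma}$. This event is also rare.

Outside these two events, (7) and (10) give
$$H_{T_j^3}(u,A_j)\le(132b^2/a+3)s.$$
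Applying (7) once more,
$$\rho(A_j)\le\frac2a\Big(\frac{132b^2}a+4\Big)s\le C_1s.\qquad∎$$

*The final vote.* Set $r=\Gamma^{1/\alpha}r_0$. Since $m_0\le2C_0t/q$,
$$r\le\Gamma^{1/\alpha}\sqrt{16C_0\lambda t/\kappa}.$$
Suppose that the conclusions of Lemmas 2 and 3 hold. As $r^\alpha=\Gamma s_0$ and $\Gamma\ge8C_1$, at most $m_0/8$ members of $A_0$ are farther than $r$ from $u$. At most $\Lambda m_0$ phones lie within distance $r$. If $(u,n)$ is $(r,\gamma)$-stable, at most $m_0/8$ of these disagree with $u$. Hence
$$R_{un}\cdot\frac1{m_0}\sum_{v\in A_0}R_{vn}\ge\frac12 .$$

Given the locations and $R$, the reports on channel $n$ are independent of $A_0$. By (4), the vote is then wrong with probability at most $2e^{-\sigma/36}$. For sufficiently large $C_0$, we conclude that
$$P\big(\hat R_{un}\ne R_{un}\text{ and }(u,n)\text{ is stable}\big)\le e^{-t}. \tag{11}$$
By (1) and Markov's inequality,
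$$P\big((u,n)\text{ is unstable}\big)\le br^\alpha/\gamma\le C(t/\kappa)^{\alpha/2}. \tag{12}$$

*Part (a).* Add (11) and (12) with $t=\log\kappa$, and enlarge $C$. If $\Lambda m_0>M$, then $(\log\kappa)/\kappa>1/(2C_0\lambda\Lambda)$, and the claim is trivial for large $C$.

*Part (b).* Here $t\ge\log N\ge\log\kappa$, and $\kappa\ge Ct$ ensures $\Lambda m_0\le M$. Summing (11) over the entries of all regular rows bounds the failure probability by $\delta/2$. The second assertion is (12).

*Part (c).* For large $C$, the condition $\kappa\ge Ct$ gives $br^\alpha\le\gamma/4$. Outside a rare event determined by the locations, $k\ge2m_0$ phones lie within distance $r$ of $u$. Their disagreements with $u$ on channel $n$ are independent, with total mean at most $\gamma k/4$. By (8), the entry is unstable with conditional probability at most $e^{-\gamma k/2}\le e^{-\gamma\sigma}$. Thus, for large $C_0$, it is unstable with probability at most $e^{-t}$. A union bound adds at most $\delta/2$ to the failure probability in (b). ∎

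### B. Proof of Proposition 2

We add rare small islands to a background field, and then show that an island is usually missed.

*The law.* Let $g$ be a centered Gaussian field with covariance $\exp(-d^{2\alpha}/4)$ at distance $d$. This is a valid covariance for $0<\alpha\le1$, being the characteristic function of an isotropic stable law. Put $y=d^\alpha/2$, so $y\le1/\sqrt2$. The signs of $g$ at two points at distance $d$ differ with probability $e_1=\pi^{-1}\arccos(e^{-y^2})$. In this range, $y\le\arccos(e^{-y^2})\le\sqrt2\,y$, and so
$$d^\alpha/8\le e_1\le d^\alpha/4 .$$

Let $h=\varepsilon\sqrt{\log\bar\kappa/\bar\kappa}$, where $0<\varepsilon<1$ is chosen below. Independently of $g$, lay down a uniformly shifted square grid of side $h$. Flag each cell independently with probability $\omega=h^\alpha/12$. The channel state is the sign of $g$, reversed in flagged cells.

Two points at distance $d$ have different flags with probability
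$$e_2\le2\omega\min\{1,\sqrt2\,d/h\}\le\min\{d^\alpha/4,\,1/6\}.$$
Their states differ with probability $e_1+e_2(1-2e_1)$, which lies between $d^\alpha/8$ and $\min(d^\alpha,1)/2$. This proves regularity. For $\alpha=1$, (2) gives the comparison with $f$.

*The test.* Fix $(u,n)$. Give the predictor the locations, all reports and all other channels. For channel $n$, also reveal $g$, the grid and every flag except that of the cell containing $u$. Predicting $R_{un}$ is now equivalent to predicting this flag.

Let $P_1$ and $P_0$ be the laws of the available data when the flag is present and absent, and let $L=dP_1/dP_0$. The two probabilities of a busy report, $P_f$ and $1-P_m$, lie in $[\pi_0,1-\pi_0]$ and differ by $\Delta$. Each report from the cell therefore contributes at most $2\Delta^2/\pi_0$ to the Kullback–Leibler divergence. The cell contains at most $1+Mh^2$ phones in expectation, so
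$$D(P_1\|P_0)\le\frac{2q}{\pi_0}(1+Mh^2)\le\frac2{\pi_0}(1+\lambda\varepsilon^2\log\bar\kappa).$$

The Bayes rule declares the flag present only if $\log L\ge\log((1-\omega)/\omega)$. This threshold is at least
$$\alpha\log(1/h)\ge\alpha\big(\log(1/\varepsilon)+\tfrac14\log\bar\kappa\big).$$
Since $x\log(1/x)\le1$ on $(0,1)$, we have $\mathbb E_{P_1}(\log L)_+\le D(P_1\|P_0)+1$. By Markov's inequality, a present flag is detected with probability at most
$$\frac{1+(2/\pi_0)(1+\lambda\varepsilon^2\log\bar\kappa)}{\alpha\big(\log(1/\varepsilon)+\frac14\log\bar\kappa\big)}.$$
This is at most $1/2$ for all $\bar\kappa\ge3$ if $\varepsilon=\varepsilon(\alpha,\lambda,\pi_0)$ is small enough. The Bayes error is then at least $\omega/2=h^\alpha/24$. ∎

### C. Proof of Proposition 3

(a) Such a vector would have the positive semidefinite second-moment matrix $(\varrho(d_{uv}))_{u,v}$, where $\varrho(d)=(2^{1-d/d_0}-1)_+$.

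Let $\varphi\ge0$ be a smooth function that is radial about the center of the square and positive exactly on the open inscribed disc. Its autocorrelation is smooth and radial, with a profile $\chi$ that is positive on $[0,1)$. On $[0,d_0]$, the function $G=\varrho\chi$ is smooth, with $G(d_0)=0$ and $G'(d_0)<0$.

Let $J_0$ be the Bessel function of order zero, and let $x^{(1)}$ denote the first coordinate of $x$. Define
$$I(\xi)=\iint\varrho(|x-y|)\varphi(x)\varphi(y)e^{i\xi(x^{(1)}-y^{(1)})}\,dx\,dy=2\pi\int_0^{d_0}G(r)J_0(\xi r)\,r\,dr .$$
Two integrations by parts give
$$\frac{\xi^2I(\xi)}{2\pi}=d_0G'(d_0)J_0(\xi d_0)-\int_0^{d_0}(rG'(r))'J_0(\xi r)\,dr .$$
The last integral is $O(1/\xi)$, because $J_0$ has a bounded antiderivative. Since
$$J_0(z)=\sqrt{2/(\pi z)}\cos(z-\pi/4)+O(z^{-3/2}),$$
there is a $\xi$ with $I(\xi)<0$.

Put $z_v=\varphi(x_v)e^{i\xi x_v^{(1)}}$. By the strong law for U-statistics,
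$$M^{-2}\sum_{u,v}\varrho(d_{uv})z_u\bar z_v\to I(\xi)<0$$
almost surely. The matrix is therefore not positive semidefinite for any sufficiently large $M$.

(b) For each channel, independently choose a uniform axis $i\in\{1,2\}$, a uniform threshold $U\in[-1/2,3/2]$ and a fair sign $\zeta$. The state at $x$ is $\zeta\operatorname{sign}(x^{(i)}-U)$. Points $x,y$ at distance $d$ disagree with probability $\|x-y\|_1/4$, which lies between $d/4$ and $\min(d,1)/2$. This gives regularity and, by (2), the comparison with $f$.

Let $\varepsilon=1/(4M)$. Call a phone *isolated* if no other phone's first coordinate is within $\varepsilon$ of its own. The expected number of isolated phones is at least $M/2$, and moving one phone changes this number by at most $3$. By McDiarmid's inequality, at least $M/4$ phones are isolated, except with probability $e^{-M/72}$.

Fix such locations and one channel. For an isolated phone $v$, consider the events
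$$\{i=1,\ x_v^{(1)}-\varepsilon/2<U<x_v^{(1)}\},\qquad\{i=1,\ x_v^{(1)}<U<x_v^{(1)}+\varepsilon/2\}.$$
Each has probability $\varepsilon/8$, and all these events are disjoint as $v$ ranges over the isolated phones.

Given $\zeta$, the two events for $v$ determine columns that differ only in entry $v$. The corresponding report laws have total variation distance $p\Delta$. For any predictor of the column, the two conditional failure probabilities therefore sum to at least $1-p\Delta$. The column is thus predicted incorrectly with probability at least
$$\frac M4\cdot\frac\varepsilon8\,(1-p\Delta)=\frac{1-p\Delta}{128}.$$

Given the locations, the channels and their reports are independent across $n$. The optimal probability of recovering all columns is hence the product of the optimal probabilities for the individual columns. This product is at most $e^{-N(1-p\Delta)/128}=e^{-(N-K\Delta)/128}$. Adding the probability of the excluded locations completes the proof. ∎
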